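# A Tight Lower Bound for the Away-Step Minimum Enclosing Ball Algorithm on a Single Input in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yıldırım's second algorithm is a Frank-Wolfe method with away steps. It computes a $(1+\epsilon)$-approximate minimum enclosing ball, and a core set of size $O(1/\epsilon)$, in $O(1/\epsilon)$ iterations. On every finite input it eventually converges linearly. We construct one input in $\mathbb R^3$, consisting of a ball and finitely many points, on which it takes $\Theta(1/\epsilon)$ iterations and returns $\Theta(1/\epsilon)$ points for every sufficiently small $\epsilon$, although two points determine the optimal ball. If the away point is found by scanning the core set, the running time is $\Theta(1/\epsilon^2)$, against $O(1/\epsilon)$ without away steps. The proof shows that the core set behaves as a first-in first-out queue whose points follow a spiral solution of a delay equation. We also obtain a fixed nearest point problem in $\mathbb R^4$, and a starting point, for which the away-step Frank-Wolfe method with exact line search has error $\Theta(1/k)$ after $k$ iterations.

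**Keywords:** Minimum enclosing balls, core sets, away steps, lower bounds, delay equations.

**AMS Subject Classification:** 90C25, 65K05, 34K06.

## 1 Introduction

Let $\mathcal A\subset\mathbb R^n$ be compact, and let $\mathrm{MEB}(\mathcal A)$ be the smallest ball containing it, with center $c_{\mathcal A}$ and radius $\rho_{\mathcal A}$. An enclosing ball of radius at most $(1+\epsilon)\rho_{\mathcal A}$ is a $(1+\epsilon)$-approximation. A subset $\mathcal X\subseteq\mathcal A$ is an $\epsilon$-core set if $\rho_{\mathcal A}\le(1+\epsilon)\rho_{\mathcal X}$.

Yıldırım [16] gave two algorithms that compute both objects in $O(1/\epsilon)$ iterations. The first is the Frank-Wolfe method applied to the dual problem. The second adds Wolfe's away steps [15], which can remove points from the core set, and in his experiments on random point sets it is faster and returns fewer points. He extends both algorithms to infinite inputs. For $m$ balls, his bounds are $O(mn/\epsilon)$ operations for the first and $O(mn/\epsilon+n/\epsilon^2)$ for the second. The extra term is the cost of scanning a core set of size $O(1/\epsilon)$ at every iteration.

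There are good reasons to expect the bounds for the second algorithm to be pessimistic on a fixed input. An exact core set with at most $n+1$ points always exists. Away steps were designed to remove the slow convergence identified by Canon and Cullum [5], and they give linear convergence on polytopes under suitable growth assumptions [9, 1, 12, 3]. The journal version of [16] proves asymptotic linear convergence for every finite input.

The known lower bounds do not contradict this expectation. The simplex examples of [2, 11, 16] need dimension $\Omega(1/\epsilon)$. Pokutta [13] constructs a single set that forces error $\Omega(1/k)$ at every iteration $k$ of a class of methods including the away-step method, but his set is infinite-dimensional. The low-dimensional $\Omega(1/\sqrt\epsilon)$ bound of Halbey et al. [10] concerns the method without away steps, and its starting point depends on $\epsilon$. Garber [8] exhibits points of a fixed spectrahedron from which one Frank-Wolfe or away step makes little progress, which is a statement about a single iteration.

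In this paper, we show that the dependence on $\epsilon$ in all three bounds for the second algorithm is attained on one input in $\mathbb R^3$. The input is a ball together with finitely many points, and it does not depend on $\epsilon$. With its own initialization, the algorithm has primal and dual error $\Theta(1/k)$ after $k$ iterations, and its core set then has $\Theta(k)$ points. It therefore takes $\Theta(1/\epsilon)$ iterations, returns $\Theta(1/\epsilon)$ points, and spends $\Theta(1/\epsilon^2)$ operations scanning its core sets. The construction also gives the rate $\Theta(1/k)$ for a Euclidean projection problem in $\mathbb R^4$. To our knowledge, these are the first fixed finite-dimensional quadratic problems on which the away-step method with exact line search is shown to attain its $O(1/k)$ bound.

Continuous-time models of the Frank-Wolfe method appear in [6], and counterexamples built around prescribed trajectories appear in [4]. Our model is a delay equation, because each away step removes weight that was added a fixed time earlier.

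Section 2 recalls the algorithm and describes its geometry near a ball. We construct the input in Section 3 and analyze the run in Section 4. Section 5 contains extensions, and Section 6 discusses limitations.

### 1.1 Notation

We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and write $x=(x_1,x_2)$. For $w,z\in\mathbb C$, we put $\langle w,z\rangle:=\operatorname{Re}(w\bar z)$. The closed unit ball centered at the origin is $\mathcal B$.

The construction has two small parameters, $\theta$ and $s$. In the proof of Lemma 3.3, $o(1)$ refers to $\theta\to0$. Afterwards $\theta$ is fixed, implied constants depend only on $\theta$, and $o(1)$ refers to $s\to0$, uniformly in the iteration index. In the theorems, $s$ is fixed as well.

## 2 The Algorithm and Its Geometry

For a finitely supported probability vector $u$ on $\mathcal A$, let
$$c:=\sum_xu_xx,\qquad \gamma:=\Phi(u):=\sum_xu_x\|x\|^2-\|c\|^2,\qquad E(x):=\|x-c\|^2-\gamma .$$
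The dual problem is to maximize $\Phi$, and its value is $\gamma_{\mathcal A}:=\rho_{\mathcal A}^2$. We call $E(x)$ the *excess* of $x$. It is the derivative of $\Phi$ along the segment from $u$ to the unit mass at $x$, and
$$\sum_xu_xE(x)=0,\qquad \gamma_{\mathcal A}-\gamma\le\max_{\mathcal A}E. \tag{1}$$
In these terms, Algorithm 4.1 of [16] reads as follows.

**Algorithm 2.1.** The input is $\mathcal A$, a first point $a^1\in\mathcal A$, and $\epsilon>0$.

1. Find a point furthest from $a^1$, and then a point furthest from that one. Let $u^0$ give each of these two points weight $1/2$.
2. At iteration $k=0,1,\dots$, let $\mathcal X_k$ be the support of $u^k$. Let $x^+$ maximize $E_k$ over $\mathcal A$, and let $x^-$ minimize $E_k$ over $\mathcal X_k$.
3. Put $\delta_k:=\max\{E_k(x^+),-E_k(x^-)\}/\gamma^k$. If $\delta_k\le(1+\epsilon)^2-1$, return $c^k$ and $\mathcal X_k$.
4. If $E_k(x^+)>-E_k(x^-)$, move $u^k$ toward the unit mass at $x^+$ (a *plus step*). Otherwise, move it away from the unit mass at $x^-$ (an *away step*). Use exact line search subject to $u^{k+1}\ge0$, and go to Step 2.

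A step at $x$ has step size $|E(x)|/(2\|x-c\|^2)$, raises $\Phi$ by $E(x)^2/(4\|x-c\|^2)$, and makes the excess of $x$ zero. The only exception is a *drop step*, an away step that exhausts the weight of $x$. It may be shorter, it does not lower $\Phi$, and it leaves the excess of $x$ nonpositive. Since $\epsilon$ only determines when to stop, we study the run with the stopping test removed. Ties in Steps 1 and 2 may be broken arbitrarily.

Let $0<\theta\le1/2$ and
$$\ell:=1/(2\theta),\qquad p:=(-2\ell-1,0),\qquad q:=(1,0).$$
The minimum enclosing ball of $\mathcal B\cup\{p\}$ has diameter $[p,q]$ and center $(-\ell,0)$. For $c\ne0$, the unique point of $\mathcal B$ furthest from $c$ is $y:=-c/\|c\|$. Expanding the squares gives, for every $x$,
$$\|x-c\|^2-\|y-c\|^2=(1+\|c\|)(\|x\|^2-1)-\|c\|\,\|x-y\|^2. \tag{2}$$
Given a scale $s>0$, define the *profile* of a point $x$, and the *score* of a pair $(w,h)\in\mathbb C\times\mathbb R$ at $z\in\mathbb C$, by
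$$\Pi(x):=\Big(\frac{x_2}{s},\ \frac{(1+2\theta)(\|x\|^2-1)}{s^2}\Big),\qquad S((w,h),z):=h-|w-z|^2 .$$
For small $r>0$, we call $x$ *$r$-close* if $x_1>0$, $x_2=O(r)$, and $\|x\|^2=1+O(r^2)$. Such a point has $x_1=1+O(r^2)$. The constants in the next lemma depend only on $\theta$ and on the constants in this definition.

**Lemma 2.1** *Let $u$ be supported on $p$ and on $r$-close points. Put $v_x:=u_x/u_p$ for $x\neq p$, and suppose that $V:=\sum v_x\in[1/2,2]$. Let $\bar E:=V^{-1}\sum v_xE(x)$ and $Z:=y_2/s$.*

*(a) The point $y$ is $r$-close, and the excesses of any two $r$-close points differ by $O(r^2)$.*

*(b) We have $E(p)=-V\bar E$ and $\bar E=-\Theta(1)\,(V-1)+O(r^2)$.*

*(c) If $V=1+O(r^2)$, then for every $r$-close point $x$,*
$$E(x)=E(y)+\ell s^2S(\Pi(x),Z)+O(r^4), \tag{3}$$
*and*
$$Z=-\theta\,(1+O(r^2))\sum v_x\,x_2/s. \tag{4}$$

*Proof.* Let $\bar x:=V^{-1}\sum v_xx$, so that $c=(p+V\bar x)/(1+V)$. Then $-c_1=\Theta(1)$ and $c_2=O(r)$, and (a) follows from (2).

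The first claim in (b) is (1). For the second, use
$$-(1+V)\bar E=E(p)-\bar E=\frac{V-1}{V+1}\|\bar x-p\|^2-\frac1V\sum v_x\|x-\bar x\|^2,$$
in which the last term is $O(r^2)$.

In (c), we have $\|c\|=\ell+O(r^2)$ and $\|x-y\|^2=|x_2-y_2|^2+O(r^4)$. Now (2) gives (3), and $y_2=-c_2/\|c\|$ gives (4). $\square$

## 3 The Input Set

We first explain the idea. Suppose that the algorithm never takes a step at $p$, and measure time by the total mass added near $q$. The mass present near $q$ stays close to $1$. If away steps remove the oldest mass, then (4) suggests that the scaled position $w(t)$ of the point of $\mathcal B$ added at time $t$ satisfies
$$w(t)=-\theta\int_{t-1}^tw(\sigma)\,d\sigma. \tag{5}$$
This equation has a spiral solution, along which the oldest point does have the lowest score. We will use finitely many auxiliary points to steer the algorithm onto this spiral.

### 3.1 The Delay Equation

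For $\zeta\ne0$, the function $e^{\zeta t}$ solves (5) exactly when
$$\zeta=\theta(e^{-\zeta}-1). \tag{6}$$

**Lemma 3.1** *For small $\theta$, equation (6) has simple roots $0$, $\mu=-\alpha+i\omega$, and $\bar\mu$, and every other root has real part less than $-\alpha$. Moreover, $\theta\le2\alpha e^{-\alpha}$. As $\theta\to0$, we have $\alpha\to\infty$ and $\omega\to\pi$.*

*Proof.* Writing $\zeta+\theta=\xi+i\phi$, we obtain $(\xi+i\phi)e^{\xi+i\phi}=\theta e^\theta$. The only real solution is $\zeta=0$. All roots are simple, since a multiple root would require $\xi+i\phi=-1$. For $\phi>0$, the equation is equivalent to
$$\xi=-\phi\cot\phi,\qquad -\phi e^{-\phi\cot\phi}/\sin\phi=\theta e^\theta .$$
This forces $\phi>\pi$. The left side of the second equation is positive on $(\pi,2\pi)$ and tends to $0$ as $\phi\downarrow\pi$. Hence there is a least solution $\omega$, it tends to $\pi$, and $\alpha:=\theta+\omega\cot\omega\to\infty$.

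The quantity $(\xi^2+\phi^2)e^{2\xi}$ is the same at every root, and it is strictly increasing in both variables for $\phi>\pi$. Roots with larger $\phi$ therefore have smaller $\xi$. Finally, $\theta e^\alpha=|\mu+\theta|\le2\alpha$. $\square$

**Lemma 3.2** *Let $\theta$ be as in Lemma 3.1, and let $D:[2,T)\to\mathbb C$ be bounded and measurable, with $|D|\le\eta$ on $[2,3)$. Suppose that $g(t):=D(t)+\theta\int_{t-1}^tD$ satisfies $|g(t)|\le\eta e^{-3\alpha t}$ on $[3,T)$. Then $D(t)=O(\eta e^{-\alpha t})$, with a constant depending only on $\theta$.*

*Proof.* We use the following classical facts about the equation $G'(t)=\theta(G(t-1)-G(t))$ [7, Chapter I]. Each right half-plane contains finitely many roots of (6). If no root has real part $\xi$, then every solution equals a linear combination of the exponential solutions belonging to roots with real part greater than $\xi$, plus $O(e^{\xi t})$.

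Take the solution with $G(0)=1$ and $G=0$ on $(-\infty,0)$. By Lemma 3.1, it equals a constant plus $O(e^{-\alpha t})$. Hence
$$R(t):=\theta(G(t-1)-G(t))=O(e^{-\alpha t}).$$
With $\chi:=\theta\mathbf 1_{[0,1]}$, direct integration gives $R+\chi+\chi*R=0$. Extend $D$ by zero to the left of $2$, and define $g=D+\chi*D$ on all of $(-\infty,T)$. Then $D=g+R*g$. The claim follows because $\int e^{\alpha t}|g(t)|\,dt=O(\eta)$. $\square$

### 3.2 The Reference Trajectory

Let $\nu:=-\alpha/2+2\pi i/3$ and $d:=-e^{3\alpha/4-i\pi/3}$. Define
$$w(t):=\begin{cases}d,&-2\le t<-1,\\ e^{\nu t},&-1\le t<0,\\ e^{\mu t},&t\ge0,\end{cases}\qquad\quad z(t):=-\theta\int_{t-1}^tw\quad(t\ge-1),$$
and put $z(\infty):=0$. By (6), $z(t)=w(t)$ for $t\ge1$. Let
$$h(t):=-2\int_t^1\langle w-z,w'\rangle\qquad(-1\le t\le1),$$
and let $h(t):=0$ otherwise. This is the usual way of recovering a convex potential from prescribed gradients (cf. [14, Section 24]). Put
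$$P(t):=(w(t),h(t)),\qquad \Gamma:=P([-1,1]),\qquad \mathcal K:=\Gamma\cup(\mathbb C\times\{0\}).$$
The curve $\Gamma$ will supply the auxiliary points, and the plane $\mathbb C\times\{0\}$ contains the profiles of the unit sphere. The choice of $h$ gives
$$\partial_\sigma S(P(\sigma),Z)=2\langle w'(\sigma),Z-z(\sigma)\rangle\qquad(\sigma\ge-1). \tag{7}$$
At $\sigma=0$, statements about $w'$ apply to both one-sided derivatives. At $\sigma=-1$, they refer to the right derivative.

**Lemma 3.3** *The following hold for all sufficiently small $\theta$.*

*(a) $\langle w'(\sigma),z(\tau)-z(\sigma)\rangle>0$ whenever $-1\le\sigma<\tau\le\infty$.*

*(b) For $-1\le\tau<\infty$, the unique maximizer of $S(\cdot,z(\tau))$ over $\mathcal K$ is $P(\tau)$, and $h(\tau)\ge0$.*

*(c) $S((d,0),z(\tau))<S(P(\sigma),z(\tau))$ for all $\sigma,\tau\ge-1$.*

*(d) Both $S(\cdot,0)$ and $S(\cdot,d)$ are negative on $\Gamma$.*

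*Proof.* Write $\angle(\cdot,\cdot)$ for the angle between two nonzero complex numbers. We begin with three estimates. First, by Lemma 3.1,
$$|z(t)|\le\theta|d|\le2\alpha e^{-\alpha/4}=o(1). \tag{8}$$

Second, let $-1\le\sigma<\tau\le\infty$, and let $\psi$ have modulus in $[1/3,3]$ and argument uniformly $o(1)$. Then
$$\angle\Big(\int_\sigma^\tau\psi w,\ w(\sigma)\Big)=o(1). \tag{9}$$
Indeed, write $|w(t)|=|w(\sigma)|e^{-\xi(t)}$, so that $\alpha/2\le\xi'\le\alpha$. The integrand makes an angle $o(1)(1+\xi(t))$ with $w(\sigma)$, and the mean of $\xi$ with respect to the weight $|\psi w|\,dt$ is bounded by an absolute constant. This proves (9). Since $-w'/(\alpha w)$ is an admissible $\psi$, both $-w'(\sigma)$ and $w(\sigma)-w(\tau)$ make an angle $o(1)$ with $w(\sigma)$.

Third, $|w(t)|\le e^{-\alpha/4}|w(t-1)|$ for $t\ge-1$. Therefore,
$$-z'(t)=\theta(w(t)-w(t-1))=-\theta w(t-1)(1+o(1)).$$
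The arguments of $-w(t-1)$ and $w(t)$ are $-\pi/3$ and $2\pi t/3$ on $[-1,0)$. They are $\pi/3+2\pi t/3$ and $\omega t$ on $[0,1]$, and they differ by $\omega-\pi$ afterwards. Hence
$$\angle(-z'(t),w(t))\le\pi/3+o(1). \tag{10}$$

(a) It suffices to show that $z(\sigma)-z(\tau)=\int_\sigma^\tau(-z')$ makes an angle at most $\pi/3+o(1)$ with $w(\sigma)$. If $\sigma\ge0$, then by (9) this integral makes an angle $o(1)$ with $-w(\sigma-1)$, which is enough.

If $\sigma<0$, split the integral at $0$. The first part makes an angle $o(1)$ with $-d$. The second part, if present, has argument $\pi/3+o(1)$ and modulus at most $\theta e^{\alpha/2}$. For $\sigma\ge-1/\alpha$, the argument of $w(\sigma)$ is $o(1)$, so both parts lie in the required convex cone. For $\sigma<-1/\alpha$ and $\tau>0$, the first part has modulus at least $\theta e^{3\alpha/4}/(2\alpha)$, and the second is negligible.

(b) By (7) and (a), $S(P(\sigma),z(\tau))$ is strictly increasing in $\sigma\in[-1,\tau]$. For $\sigma>\tau$, we integrate (7) and exchange the order of integration to get
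$$S(P(\tau),z(\tau))-S(P(\sigma),z(\tau))=2\int_\tau^\sigma\langle-z'(t),w(t)-w(\sigma)\rangle\,dt .$$
This is positive by (9) and (10).

It remains to compare $P(\tau)$ with $\mathbb C\times\{0\}$, on which the maximum is $0$ and is attained only at $(z(\tau),0)$. For $\tau\ge1$, this pair is $P(\tau)$. For $\tau<1$, we claim that
$$\angle(w(t)-z(t),w(t))=o(1)\qquad(-1\le t<1). \tag{11}$$
For $t<0$, this follows from (8), since $|w(t)|\ge1$. For $0\le t\le1-\alpha^{-1/2}$, we have
$$|z(t)|/|w(t)|\le\theta e^{\alpha(1+t)/2}\le2\alpha e^{-\sqrt\alpha/2}=o(1).$$
For the remaining $t$, use
$$w(t)-z(t)=-\theta\int_{t-1}^0e^{\mu\sigma}\big(1-e^{(\nu-\mu)\sigma}\big)\,d\sigma .$$
Here $|\sigma|\le\alpha^{-1/2}$, so both $e^{\mu\sigma}$ and $1-e^{(\nu-\mu)\sigma}=(\nu-\mu)\int_\sigma^0e^{(\nu-\mu)\xi}d\xi$ have argument $o(1)$. Thus $w(t)-z(t)$ has argument $\pi+o(1)$, as does $w(t)$. This proves (11).

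The function $S(P(t),z(t))$ vanishes at $t=1$ and has derivative $2\langle w-z,z'\rangle$, which is negative on $[-1,1)$ by (10) and (11). It is therefore positive on $[-1,1)$, and so is $h$.

(c) By (8), the left side is $-(1+o(1))e^{3\alpha/2}$, and the right side is at least $-(1+o(1))e^\alpha$.

(d) By (7) and (a) with $\tau=\infty$, the function $S(P(\sigma),0)$ increases strictly to $0$. Hence $h<|w|^2\le e^\alpha$ on $[-1,1]$, whereas $|w-d|^2=(1+o(1))e^{3\alpha/2}$ there. $\square$

We now fix such a $\theta$. The next lemma makes these inequalities uniform in time and stable under perturbation. Given $\eta_1>0$, a pair $(\tilde w,\tilde h)$ is *near* $P(t)$ if
$$|\tilde w-w(t)|\le\eta_1e^{-\alpha t},\qquad|\tilde h-h(t)|\le\eta_1e^{-2\alpha t}.$$

**Lemma 3.4** *There are constants $\beta>0$ and $0<2\eta_0\le\eta_1\le1/2$ such that the following hold whenever $\tau\ge-1$ and $|Z-z(\tau)|\le\eta_0e^{-\alpha\tau}$.*

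*(a) If $\sigma\ge-1$ and $\tau-5/4\le\sigma\le\tau-3/4$, then $\langle w'(\sigma),Z-z(\sigma)\rangle\ge\beta e^{-2\alpha\tau}$.*

*(b) Let $\sigma\ge-1$ and $\sigma'\ge-2$ lie in $[\tau-5/4,\tau]$, with $\sigma'\le\sigma-1/8$ or $\sigma'<-1$. If $Q$ is near $P(\sigma)$ and $Q'$ is near $P(\sigma')$, then $S(Q,Z)-S(Q',Z)\ge\beta e^{-2\alpha\tau}$.*

*(c) If $\tau\le2$, every maximizer of $S(\cdot,Z)$ over $\mathcal K$ is near $P(\tau)$, even with $\eta_1/2$ in place of $\eta_1$. If $\tau\ge2$, then $S(\cdot,Z)\le-\beta$ on $\Gamma$.*

*Proof.* First let $Z=z(\tau)$, $Q=P(\sigma)$, and $Q'=P(\sigma')$. By Lemma 3.3 and compactness, the left sides in (a) and (b) have a positive lower bound for $\tau\le3$. For $\tau\ge3$, translating all times by $t>0$ multiplies $w$ and $z$ by $e^{\mu t}$, and these expressions by $e^{-2\alpha t}$. Also, $S(\cdot,z(\tau))$ is negative on $\Gamma$ for every $\tau$ in the compact interval $[2,\infty]$.

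Choose $\beta$ so that these unperturbed inequalities hold with $2\beta$. Next choose $\eta_1$ small enough to absorb the perturbations. Finally, choose $\eta_0$ so that the first claim in (c) holds, which is possible by Lemma 3.3(b) and compactness. $\square$

### 3.3 The Construction

For small $s$, let $\mathcal F_s$ be a finite set of points with $x_1>0$ such that $\Pi(\mathcal F_s)\to\Gamma$ in the Hausdorff distance as $s\to0$. For example, take the points with profiles $P(j/J)$, where $J=\lceil1/s\rceil$ and $j=-J,\dots,J$. Put
$$b:=\big(\sqrt{1-s^2|d|^2},\,sd\big),\qquad a^1:=-2\ell b,\qquad \mathcal A:=\{a^1,p\}\cup\mathcal F_s\cup\mathcal B .$$

**Lemma 3.5** *For small $s$, the ball $\mathrm{MEB}(\mathcal A)$ has diameter $[p,q]$, and Step 1 of Algorithm 2.1 selects $b$ and $p$.*

*Proof.* By (2) with $c=(-\ell,0)$ and Lemma 3.3(d), the ball with diameter $[p,q]$ contains $\mathcal F_s$. It also contains $\mathcal B$ and $a^1$.

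The point of $\mathcal B$ furthest from $a^1$ is $b$, at distance $2\ell+1$, while $\|p-a^1\|=1+o(1)$. For $x\in\mathcal F_s$, (2) and Lemma 3.3(b),(d) give
$$\|x-a^1\|^2-\|b-a^1\|^2\le2\ell s^2\big(S(\Pi(x),d)+o(1)\big)<0.$$
Thus $b$ is selected first. Since $\|p-b\|=2\ell+2+o(1)$, the point $p$ is selected next. $\square$

## 4 Analysis of the Algorithm

We describe $u^k$ by the *masses* $v_x=u^k_x/u^k_p$ of the points other than $p$. A step at $x\ne p$ changes $v_x$ and no other mass. We write $V_k$, $\bar E_k$, $y^k$, and $Z_k$ for the quantities of Lemma 2.1.

As long as no step is taken at $p$, we label the mass by real numbers. The initial unit mass of $b$ has the labels $[-2,-1)$. The *clock* $\tau_k$ is $-1$ plus the total mass added before iteration $k$. A plus step at iteration $k$ gives the labels $[\tau_k,\tau_{k+1})$ to the chosen point. An away step removes the smallest remaining labels of the chosen point.

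Let $\mathcal L_k$ be the set of labels present at iteration $k$. It is a finite union of half-open intervals of total length $V_k$. Let $X(t)$ be the point that receives the label $t$, and put
$$W(t):=X(t)_2/s,\qquad M(t):=-\theta\int_{t-1}^tW,\qquad r_k:=se^{-\alpha\tau_k}.$$
We call iteration $k$ *regular* if $|Z_k-z(\tau_k)|\le\eta_0e^{-\alpha\tau_k}$. Our aim is to prove that every iteration is regular.

### 4.1 Regular Iterations

The first lemma measures how closely the labels follow a first-in first-out rule.

**Lemma 4.1** *Suppose that no step before iteration $k$ is at $p$. Let $F$ be the supremum of the labels removed so far, with $F=-2$ if there are none. If $F>-1$, let $j<k$ be the away step that removes labels up to $F$, and suppose that $\kappa\ge0$ satisfies*
$$E_j(X(\sigma'))<E_j(X(\sigma)) \tag{12}$$
*whenever $\sigma\ge-1$ is removed at step $j$, $\sigma'\in\mathcal L_j$, and $\sigma'<\sigma-\kappa$. If $F\le-1$, let $\kappa\ge0$ be arbitrary. Then $\mathcal L_k$ and $[\tau_k-1,\tau_k)$ differ only within distance $\kappa+|V_k-1|$ of $\tau_k-1$.*

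*Proof.* If $F\le-1$, only labels of $b$ have been removed, and $\mathcal L_k=[F,\tau_k)$. Otherwise, step $j$ chooses a point of least excess, so (12) implies that $\mathcal L_j$ has no label below $F-\kappa$. In both cases,
$$[F,\tau_k)\subseteq\mathcal L_k\subseteq[F-\kappa,\tau_k).$$
Comparing lengths gives $\tau_k-V_k\le F\le\tau_k-V_k+\kappa$. $\square$

**Lemma 4.2** *Let $s$ be sufficiently small, and suppose that all iterations $j<k$ are regular.*

*(a) Each iteration $j<k$ is a step at a point $x\in\mathcal F_s\cup\mathcal B$ with $|E_j(x)|=\Theta(r_j^2)$.*

*(b) For $t<\tau_k$, the profile $\Pi(X(t))$ is near $P(t)$. If $\tau_j\ge2$ and $t\in[\tau_j,\tau_{j+1})$ with $j<k$, then $X(t)=y^j$.*

*(c) $V_k=1+O(r_k^2)$.*

*(d) $[\tau_k-3/4,\tau_k)\subseteq\mathcal L_k\subseteq[\tau_k-5/4,\tau_k)$.*

*Proof.* The statements hold for $k=0$. Assume that they hold up to $k$ and that iteration $k$ is regular. Write $\tau=\tau_k$ and $r=r_k$. By (b) and (d), all points of $\mathcal X_k\setminus\{p\}$ are $r$-close. By (c) and Lemma 2.1, the point $p$ and all $r$-close points have excess $O(r^2)$. The point $a^1$ has excess $\ell^2-(\ell+1)^2+o(1)<0$, so it is not chosen.

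*The furthest point.* Let $f$ maximize $E_k$ over $\mathcal F_s\cup\mathcal B$. Then $f\in\mathcal F_s\cup\{y^k\}$, and $\Pi(y^k)=(Z_k,0)$. Applying (3) with $s$ in place of $r$, we obtain
$$\operatorname{dist}(\Pi(f),\mathcal K)=o(1),\qquad S(\Pi(f),Z_k)\ge\max_{\mathcal K}S(\cdot,Z_k)-o(1). \tag{13}$$
If $\tau\ge2$, Lemma 3.4(c) gives $f=y^k$. If $\tau\le2$, it applies by compactness to the approximate maximizer in (13). In either case, $\Pi(f)$ is near $P(\tau)$ with $3\eta_1/4$ in place of $\eta_1$.

*Steps at $p$.* Let $E_{\min}$ be the least excess in $\mathcal X_k\setminus\{p\}$. We combine (3), (d), and Lemma 3.4(b). The points with labels in $[\tau-3/4,\tau-1/2]$ have excess at most $E_k(f)-\Omega(r^2)$. Those with labels in $[\max\{-1,\tau-1/4\},\tau)$ have excess at least $E_k(X(\tau-3/4))+\Omega(r^2)$. Therefore,
$$E_k(f)-\bar E_k=\Omega(r^2),\qquad \bar E_k-E_{\min}=\Omega\big(\min\{\tau+1,1/4\}\,r^2\big). \tag{14}$$
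Also, $E_k(p)=-V_k\bar E_k=-\bar E_k+O(r^4)$. An away step at $p$ requires $-E_k(p)\ge E_k(f)$, which (14) excludes. A plus step at $p$ requires $E_k(p)\ge-E_{\min}$, which (14) excludes if $\tau+1\ge s$.

Suppose now that $\tau+1<s$. We show, within the same induction, that the even iterations of this initial stage are plus steps at $f$ and the odd ones are away steps at $b$. These away steps are not drop steps, since $v_b=1-O(s)$. By (4), $Z_j=z(-1)+O(s)$ for all $j\le k$. By (13) and Lemma 3.3(b), $f$ and all points added so far have profiles $P(-1)+o(1)$. Their excesses thus differ from each other by $o(s^2)$ and exceed $E_k(b)$ by $\Theta(s^2)$.

If $k$ is even, then $E_k(b)=0$. Hence $E_k(p)=o(s^2)$ and $E_k(f)=\Theta(s^2)$, and a plus step at $f$ follows. If $k$ is odd, the point just added has excess zero. Hence $E_k(f)=o(s^2)$, $E_k(b)=-\Theta(s^2)$, and
$$E_k(p)=v_b|E_k(b)|+(\tau+1)\,o(s^2).$$
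For $k=1$, we have $v_b=1$ and the last term is exactly zero. For $k\ge3$, the preceding steps give $1-v_b=\Omega(ks^2)=\Omega(\tau+1)$. In both cases $E_k(p)\le|E_k(b)|$, and an away step at $b$ follows.

*Completing the induction.* The step is thus at a point $x\in\mathcal F_s\cup\mathcal B$, and
$$|E_k(x)|=\max\{E_k(f),-E_{\min}\}\ge(E_k(f)-E_{\min})/2=\Omega(r^2).$$
This proves (a). The step changes $v_x$ by $O(r^2)$, so $r_{k+1}=(1+o(1))r$. If it is a plus step, our description of $\Pi(f)$ gives (b) for the new labels.

After a plus step, $E_{k+1}(x)=0$, and Lemma 2.1(a),(b) give $V_{k+1}=1+O(r^2)$. After an away step, $E_{k+1}(x)\le0$, and they give $V_{k+1}\ge1-O(r^2)$. In that case the upper bound is inherited, because $V_{k+1}\le V_k$ and $r_{k+1}=r_k$. The constants supplied by Lemma 2.1(a),(b) do not depend on the constant in (c), so (c) holds with one constant for all $k$.

Finally, by (3) and Lemma 3.4(b), condition (12) holds with $\kappa=1/8$ at every away step so far. Lemma 4.1 gives (d). $\square$

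Iteration $1$ has a tie in Step 4, which we resolved as in the pseudocode of [16]. With the opposite convention, it is a plus step at $p$. After rescaling the masses and relabeling, this leaves $1-v_b=\Theta(s^2)$, $\tau_2+1=\Theta(s^2)$, and $E_2(b)=O(s^4)$. The argument then resumes at $k=2$, where only $E_2(b)=o(s^2)$ is needed. Our results therefore hold under either convention.

We record a consequence of Lemma 4.2(d) for the step $j$ in Lemma 4.1. Since $\tau_k-5/4\le F\le\tau_j-3/4$,
$$\tau_j\ge\tau_k-\tfrac12,\quad\text{and the labels in (12) lie in }[\tau_j-\tfrac54,\tau_j-\tfrac34]. \tag{15}$$

**Lemma 4.3** *Under the hypotheses of Lemma 4.2, $k=O(r_k^{-2})$.*

*Proof.* For an integer $m\ge-1$, consider the iterations $j<k$ with $\tau_j\in[m,m+1)$, and let $r=se^{-\alpha m}$. At the first of them, the objective is within $O(r^2)$ of its maximum, by (1) and Lemma 4.2(a). Each of them that is not a drop step gains $\Omega(r^4)$, so there are $O(r^{-2})$ such steps. Sum this bound over $m\le\tau_k$. The number of drop steps is at most one more than the number of plus steps. $\square$

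### 4.2 Tracking the Reference Trajectory

We first show that the auxiliary points steer the algorithm as intended.

**Lemma 4.4** *Fix $T\ge-1$. For small $s$, every iteration with $\tau_k\le T$ is regular, the clock eventually exceeds $T$, and $\Pi(X(t))=P(t)+o(1)$ uniformly on $[-2,T)$.*

*Proof.* On $[-2,-1)$, we have $\Pi(X(t))=P(t)$. It therefore suffices to prove the lemma for $T\ge-1/2$, assuming its last assertion for $T-1/2$. Let $k^*$ be the first iteration that is irregular or has clock greater than $T$. It exists by Lemma 4.3.

Let $k\le k^*$. By (15), the labels in (12) are at most $T-3/4$, so their profiles are already known to within $o(1)$. By (3), (7), and Lemma 3.4(a),(b), condition (12) holds with $\kappa=o(1)$. Lemma 4.1 and (4) give
$$Z_k=M(\tau_k)+o(1). \tag{16}$$
Let $-1\le t<\tau_{k^*}$. By (13), (16), and Lemma 3.3(b),
$$S(\Pi(X(t)),M(t))\ge S(P(t),M(t))-o(1),$$
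$$S(P(t),z(t))\ge S(\Pi(X(t)),z(t))-o(1).$$
Adding these inequalities yields $\langle W(t)-w(t),M(t)-z(t)\rangle\ge-o(1)$. Since $W(t-1)=w(t-1)+o(1)$, we have, almost everywhere,
$$\frac12\frac{d}{dt}|M-z|^2=\theta\big\langle M-z,\,W(t-1)-w(t-1)\big\rangle-\theta\big\langle M-z,\,W(t)-w(t)\big\rangle\le o(1).$$
As $M(-1)=z(-1)$, it follows that $M=z+o(1)$ on $[-1,\tau_{k^*}]$. By (16), iteration $k^*$ is regular, so $\tau_{k^*}>T$. The last assertion follows from (13), Lemma 3.3(b), and compactness. $\square$

Lemma 4.4 allows $s$ to depend on $T$, whereas we need one value of $s$ for the entire run. The key point in the next lemma is that a small error in the order of removal causes only a quadratically small error in $Z_k$.

**Lemma 4.5** *Let $\eta>0$ be sufficiently small, and then let $s\le\eta$ be sufficiently small. Then every iteration is regular, $\tau_k\to\infty$, and for $t\ge3$,*
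$$|W(t)-M(t)|\le\eta e^{-3\alpha t}, \tag{17}$$
$$|M(t)-w(t)|+|M'(t)-w'(t)|=O(\eta e^{-\alpha t}). \tag{18}$$
*Here $M'$ is the right derivative, and the implied constant is independent of $\eta$ and $s$.*

*Proof.* Lemma 4.4 with $T=6$ gives regularity while $\tau_k\le6$. It also gives $|W-w|\le\eta$ on $[2,3)$ and (17) on $[3,6)$. We continue by induction on $k$. Let $\tau:=\tau_k\ge5$, and assume that all earlier iterations are regular and that (17) holds on $[3,\tau)$.

The function $D:=W-w$ satisfies $D(t)+\theta\int_{t-1}^tD=W(t)-M(t)$ on $[3,\tau)$. By Lemma 3.2, $D(t)=O(\eta e^{-\alpha t})$. Since $M(t)-w(t)=-\theta\int_{t-1}^tD$, we obtain (18) on $[3,\tau)$.

Consider the step $j$ of Lemma 4.1. The interval in (15) is contained in $[3,\tau)$. On this interval, (18) and Lemma 3.4(a) give
$$\frac{d}{d\sigma}\big(-|M(\sigma)-Z_j|^2\big)=2\langle M'(\sigma),Z_j-M(\sigma)\rangle\ge\beta e^{-2\alpha\tau}$$
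for small $\eta$. The points $X(\sigma)$ lie on the unit sphere by Lemma 4.2(b), so (3) and (17) give
$$E_j(X(\sigma))=E_j(y^j)-\ell s^2|M(\sigma)-Z_j|^2+O(s^2\eta e^{-4\alpha\tau}).$$
Thus (12) holds with $\kappa=O(\eta e^{-2\alpha\tau})$.

By Lemmas 4.1 and 4.2(c), the sets $\mathcal L_k$ and $[\tau-1,\tau)$ differ only within distance $O(\eta e^{-2\alpha\tau})$ of $\tau-1$. There, $W=M(\tau-1)+O(\eta e^{-3\alpha\tau})$. Hence
$$\int_{\mathcal L_k}W-\int_{\tau-1}^\tau W=(V_k-1)M(\tau-1)+O(\eta^2e^{-5\alpha\tau})=O(\eta^2e^{-3\alpha\tau}),$$
where we used $s\le\eta$. By (4),
$$Z_k=M(\tau)+O(\eta^2e^{-3\alpha\tau}).$$
Together with (18), this shows that iteration $k$ is regular if $\eta$ is small. If it is a plus step, then $W=Z_k$ on $[\tau_k,\tau_{k+1})$, an interval of length $O(s^2e^{-2\alpha\tau})$. On this interval, $W(t)-M(t)=O(\eta^2e^{-3\alpha t})$, which implies (17) for small $\eta$.

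None of the smallness requirements depends on $k$, so the induction is complete. Lemma 4.3 shows that $\tau_k\to\infty$. $\square$

### 4.3 The Lower Bounds

We now fix $\eta$ and $s$ small enough, and with them the input $\mathcal A$.

**Theorem 4.1** *There is a set $\mathcal A\subset\mathbb R^3$, consisting of a ball and finitely many points, with a designated first point $a^1$, such that $\mathrm{MEB}(\mathcal A)$ is determined by two points of $\mathcal A$ and the iterates of Algorithm 2.1 have the following properties as $k\to\infty$. The core set has size $|\mathcal X_k|=\Theta(k)$, and each of*
$$\delta_k,\qquad\gamma_{\mathcal A}-\gamma^k,\qquad\max_{x\in\mathcal A}\|x-c^k\|^2-\gamma_{\mathcal A},\qquad\gamma_{\mathcal A}-\rho_{\mathcal X_k}^2$$
*is $\Theta(1/k)$.*

*Proof.* Let $\tau=\tau_k$ be large. All labels in $[\tau-1/2,\tau)$ are present by Lemma 4.2(d). Suppose that two of them, $t$ and $t'$, belong to the same point. Then $|M(t)-M(t')|=O(e^{-3\alpha\tau})$ by (17). On the other hand, comparing moduli gives $|w(t)-w(t')|\ge\alpha e^{-\alpha\tau}|t-t'|$, so (18) yields
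$$|M(t)-M(t')|\ge(\alpha-O(\eta))e^{-\alpha\tau}|t-t'|.$$
Thus $|t-t'|=O(e^{-2\alpha\tau})$, and $|\mathcal X_k|=\Omega(e^{2\alpha\tau})$. Since $|\mathcal X_k|\le k+2$, Lemma 4.3 now gives
$$r_k^2=\Theta(1/k),\qquad|\mathcal X_k|=\Theta(k).$$

Lemma 4.2(a) gives $\delta_k=\Theta(1/k)$. The other three quantities are at most $\gamma^k\delta_k$, because
$$\gamma^k\le\rho_{\mathcal X_k}^2\le\gamma_{\mathcal A}\le\max_{x\in\mathcal A}\|x-c^k\|^2\le(1+\delta_k)\gamma^k.$$

For the lower bounds, regularity gives $\|c^k-c_{\mathcal A}\|\ge s|Z_k|\,\|c^k\|=\Omega(r_k)$. We then use
$$\gamma^k=\sum_xu^k_x\|x-c_{\mathcal A}\|^2-\|c^k-c_{\mathcal A}\|^2\le\gamma_{\mathcal A}-\|c^k-c_{\mathcal A}\|^2$$
and
$$\max_{x\in\mathcal A}\|x-c^k\|^2\ge\tfrac12\big(\|p-c^k\|^2+\|q-c^k\|^2\big)=\gamma_{\mathcal A}+\|c^k-c_{\mathcal A}\|^2 .$$
Finally, by Lemma 4.2(b),(d), every $x\in\mathcal X_k\setminus\{p\}$ lies on the unit sphere and has $|x_2|=\Omega(r_k)$. By (2), $\|x-c_{\mathcal A}\|^2\le\gamma_{\mathcal A}-\Omega(r_k^2)$. Moving the center from $c_{\mathcal A}$ toward $p$ by a small multiple of $r_k^2$ shows that $\rho_{\mathcal X_k}^2\le\gamma_{\mathcal A}-\Omega(r_k^2)$. $\square$

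**Theorem 4.2** *On the input of Theorem 4.1, and for every sufficiently small $\epsilon$, Algorithm 2.1 stops after $\Theta(1/\epsilon)$ iterations and returns a core set of size $\Theta(1/\epsilon)$. If it finds $x^-$ by scanning $\mathcal X_k$, it performs $\Theta(1/\epsilon^2)$ arithmetic operations.*

*Proof.* Every $\delta_k$ is positive by Lemma 4.2(a), and $\delta_k=\Theta(1/k)$. Hence the first index $K$ with $\delta_K\le2\epsilon+\epsilon^2$ is $\Theta(1/\epsilon)$. The furthest point is found in $O(1)$ operations, so the total cost is $\Theta(\sum_{k\le K}|\mathcal X_k|)=\Theta(K^2)$. $\square$

By [16, Section 5.1], the algorithm without away steps needs only $O(1/\epsilon)$ operations on the same input. A different stopping test would not help Algorithm 2.1. By Theorem 4.1, it takes $\Omega(1/\epsilon)$ iterations before $c^k$ is the center of a $(1+\epsilon)$-approximation or $\mathcal X_k$ is an $\epsilon$-core set.

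## 5 Extensions

### 5.1 Higher Dimensions and Finite Sets

Theorems 4.1 and 4.2 hold in every fixed dimension $n\ge3$. If $\mathcal B$ is replaced by the unit ball of $\mathbb R^n$, all centers and furthest points remain in the original three-dimensional subspace.

For a given $\epsilon$, one may also keep only $a^1$, $b$, $p$, and the furthest points computed before termination. With ties resolved in the same way, the run on this set is unchanged. Thus there are sets of $O(1/\epsilon)$ points in $\mathbb R^3$, now depending on $\epsilon$, on which the algorithm takes $\Theta(1/\epsilon)$ iterations and returns a constant fraction of its input.

### 5.2 The Nearest Point Problem

The objective $\Phi$ is not strongly concave, but this is not the cause of the slow convergence. Over a compact convex set, the away-step Frank-Wolfe method [15, 12] maintains weights on extreme points and performs Steps 2 and 4 of Algorithm 2.1, with $E$ the directional derivative of the objective being maximized.

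**Theorem 5.1** *There are a set $\mathcal C\subset\mathbb R^4$, which is the convex hull of a three-dimensional ball and finitely many points, a point $o\in\mathbb R^4$, and a starting extreme point of $\mathcal C$ with the following property. Applied to $\min_{\hat x\in\mathcal C}\|\hat x-o\|^2$, the away-step Frank-Wolfe method with exact line search has objective error $\Theta(1/k)$ and $\Theta(k)$ active points as $k\to\infty$.*

*Proof.* Lift each $x\in\{a^1,p\}\cup\mathcal F_s\cup\partial\mathcal B$ to $\hat x:=(x,\|x\|^2)$, and let $\mathcal C$ be the convex hull of the lifted points. They lie on a paraboloid, so they are exactly the extreme points of $\mathcal C$. Weights $u$ represent the point $\hat c=(c,\varphi)$, where $\varphi:=\sum u_x\|x\|^2$. Put $\varphi^*:=(1+\|p\|^2)/2$ and $o:=(0,\varphi^*+1/2)$. Up to an additive constant, $-\|\hat c-o\|^2$ equals
$$\tilde\Phi(u):=\Phi(u)-(\varphi-\varphi^*)^2.$$
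Its maximum is $\gamma_{\mathcal A}$, attained by equal weights on $p$ and $q$. Its excess is
$$\tilde E(x)=E(x)-2(\varphi-\varphi^*)(\|x\|^2-\varphi).$$

Start at $\hat b$. There $\tilde E(x)=\|x-b\|^2+2(\varphi^*-1)(\|x\|^2-1)$, and $p$ is the unique maximizer of both terms. The line search toward $\hat p$ stops at the midpoint, where both terms of $\tilde\Phi$ are maximal. The first step therefore produces $u^0$.

Lemmas 4.1–4.5 use the objective only through (1), the description of a step, Lemma 2.1, and the negativity of the excess of $a^1$. The first two hold for $\tilde\Phi$ and $\tilde E$, with $\|\hat x-\hat c\|$ in place of $\|x-c\|$. In the setting of Lemma 2.1, we have $\varphi-1=\Theta(1)$ and
$$\varphi-\varphi^*=-\frac{\|p\|^2-1}{2(V+1)}(V-1)+O(r^2),$$
and we may write
$$\tilde E(x)-E(x)=2(\varphi-\varphi^*)(\varphi-1)-2(\varphi-\varphi^*)(\|x\|^2-1).$$
The first term is independent of $x$ and equals $-\Theta(1)(V-1)+O(r^2)$. The second vanishes on the sphere, so $y$ is still the maximizer there. At $r$-close points the second term is $O(r^2)$, and it is $O(r^4)$ if $V=1+O(r^2)$. Hence Lemma 2.1 holds for $\tilde E$. When $V=1+O(r^2)$, we also have $\tilde E(a^1)=E(a^1)+o(1)<0$.

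Thus Lemmas 4.1–4.5 hold for the new objective once $s$ is small enough. As in Theorem 4.1, we obtain $r_k^2=\Theta(1/k)$ and $|\mathcal X_k|=\Theta(k)$. The error is at most $\max\tilde E_k=O(r_k^2)$, and it is at least $\gamma_{\mathcal A}-\Phi(u^k)\ge\|c^k-c_{\mathcal A}\|^2=\Omega(r_k^2)$. $\square$

## 6 Concluding Remarks

We have shown that a single ball in the input can remove the asymptotic advantage of away steps. On our input the algorithm eventually drops every point that it adds. However, a point added at iteration $k$ receives weight only $O(1/k)$, and it stays until a fixed amount of newer weight has arrived. This is why the core set grows linearly with $k$.

The lower bounds concern the away-step method as stated. They do not apply to variants that reoptimize the weights or reduce the core set by Carathéodory's theorem, as in [3]. Our use of compactness leaves the constants, and the number of auxiliary points, unspecified. The spiral also needs two dimensions orthogonal to the diameter $[p,q]$, and we do not know whether a fixed set of discs in the plane can force the same rate.

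## References

[1] S. D. Ahipaşaoğlu, P. Sun, and M. J. Todd. Linear convergence of a modified Frank-Wolfe algorithm for computing minimum-volume enclosing ellipsoids. *Optimization Methods and Software*, 23:5–19, 2008.

[2] M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 40:14–22, 2008.

[3] A. Beck and S. Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. *Mathematical Programming*, 164:1–27, 2017.

[4] J. Bolte, C. W. Combettes, and E. Pauwels. The iterates of the Frank-Wolfe algorithm may not converge. *Mathematics of Operations Research*, 49, 2024.

[5] M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm. *SIAM Journal on Control*, 6:509–516, 1968.

[6] Z. Chen, M. Lee, and Y. Sun. Continuous time Frank-Wolfe does not zig-zag, but multistep methods do not accelerate. arXiv:2106.05753, 2021.

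[7] O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel, and H.-O. Walther. *Delay Equations: Functional-, Complex-, and Nonlinear Analysis*. Springer, 1995.

[8] D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.

[9] J. Guélat and P. Marcotte. Some comments on Wolfe's "away step". *Mathematical Programming*, 35:110–119, 1986.

[10] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.

[11] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *Proceedings of the 30th International Conference on Machine Learning*, pages 427–435, 2013.

[12] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *Advances in Neural Information Processing Systems 28*, 2015.

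[13] S. Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] P. Wolfe. Convergence theory in nonlinear programming. In J. Abadie, editor, *Integer and Nonlinear Programming*, pages 1–36. North-Holland, 1970.

[16] E. A. Yıldırım. Two algorithms for the minimum enclosing ball problem. *SIAM Journal on Optimization*, 19(3):1368–1391, 2008. Section and algorithm numbers refer to the preprint of May 3, 2007.
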